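\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\X}{\mathbb{X}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Rea}{Re}

\title{Double swaps for Bernoulli variables conditioned on random covariate sums: a mixing threshold at $N^3$, up to logarithms}
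\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact tests in logistic regression require samples of $N$ independent binary variables conditioned on their sum and on $d$ covariate-weighted sums. We study the Markov chain that exchanges two ones for two zeros with the same covariate total. Let $d$ be fixed, and let the covariates be independent draws, with comparable point probabilities, from an integer box with $M$ points whose sides all tend to infinity. If $M\le N^3/(\log N)^{15}$, then with high probability the chain is irreducible and its mixing time is of order $N\log N$. This holds simultaneously for all odds and conditioning values whose fitted probabilities are bounded away from $0$ and $1$. If $M/N^3\to\infty$ and $\log M=o(N)$, then for data drawn with such probabilities the chain stays at total variation distance near one from its target at all times. The proof combines a recursion over the levels of the Hoeffding decomposition with a comparison between the sparse set of available moves and its dense counterpart.
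\end{abstract}

\section{Sampling Bernoulli variables given several sums}

\subsection{Problem statement}

Let $\mu=\mu_1\otimes\dots\otimes\mu_N$ be the law of independent Bernoulli variables with success probabilities $p_1,\dots,p_N\in(0,1)$. Write $q_i=1-p_i$, $w_i=p_i/q_i$ and $[N]=\{1,\dots,N\}$. Each index $i$ carries a covariate $a_i$ in the box $\Gamma=[M_1]\times\dots\times[M_d]$, which has $M=M_1\cdots M_d$ points. The target distribution is
\[
\pi=\mu(\,\cdot\mid\X),\qquad
\X=\Big\{x\in\{0,1\}^N:\ \sum_i x_i=I,\ \ \sum_i x_ia_i=b\Big\}.
\]
Multiplying each $w_i$ by $e^{\lambda(a_i)}$, with $\lambda$ affine, does not change $\pi$. This is why exact tests in logistic regression use $\pi$: it is free of the intercept and of $d$ nuisance coefficients \citep{mehta1995}. The number $M$ measures how finely the covariates are recorded.

Dynamic programming over partial sums samples $\pi$ in order $N^{d+2}M$ operations. For a Markov chain, a single swap of a one and a zero is of little use, since it preserves $\X$ only when two covariates coincide. The next simplest move is a double swap. Let $\G$ be the set of quadruples $g=(i,j,k,l)$ of distinct indices with $a_i+a_j=a_k+a_l$. One iteration of the chain, whose kernel we call $P$, is as follows.
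\begin{enumerate}
\item Draw $g=(i,j,k,l)$ uniformly from $\G$.
\item If $(x_i,x_j,x_k,x_l)=(1,1,0,0)$, replace these values by $(0,0,1,1)$ with probability $\min\{1,w_kw_l/(w_iw_j)\}$.
\end{enumerate}
If $\G$ is empty the chain does not move. Step 1 can be carried out with a table of the pairs of indices, sorted once by covariate sum. The kernel is reversible for $\pi$. It holds with probability at least $1/2$, because $(i,j,k,l)$ and $(k,l,i,j)$ cannot both apply to the same state.

We determine, up to logarithmic factors, how large $M$ can be for this chain to work. The covariates are random and roughly uniform on $\Gamma$, the sides of $\Gamma$ grow, and the fitted probabilities are bounded away from $0$ and $1$. Under these conditions the mixing time is of order $N\log N$ as long as $M\le N^3/(\log N)^{15}$ (Theorem~\ref{thm:main}). For $M$ much larger than $N^3$, but subexponential, the chain does not converge (Theorem~\ref{thm:threshold}). Thus the cost of mixing, counted in iterations, does not grow with the precision of the covariates until almost the point where moves run out.

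\subsection{Approach and related works}

Without covariates, $\pi$ is the conditional Bernoulli distribution. \citet{heng2020} proved by coupling that single swaps then mix in order $N\log N$ iterations when $I$ is proportional to $N$, for random odds that need not be bounded. They list tests in logistic regression among the applications. The present article treats the constraints that nuisance covariates add to such tests.

With covariates, even irreducibility is a difficulty. The Markov bases of \citet{diaconis1998} connect every set $\X$, but they are very large when $M$ is large. Practical algorithms therefore keep only moves of small size, with no guarantee of irreducibility \citep{forster2003,zamar2007}. \citet{chen2005} and \citet{hara2010} proved that simple moves connect $\X$, for one and two covariates, when every point of $\Gamma$ is observed. That condition forces $M\le N$. Bounds on mixing for Markov bases have been obtained for a fixed constraint matrix \citep{windisch2016,stanley2018}, and \citet{fu2026} bound the spectral gap of the swap chain on binary matrices with arbitrary margins. We know of no earlier mixing bound for double swaps when most points of $\Gamma$ are unobserved.

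The closest result in our sparse regime comes from additive combinatorics. \citet{conlon2017} showed that on a random subset of $\mathbb Z/M\mathbb Z$ of size $C(M\log M)^{1/3}$, every map that respects the relations $a_i+a_j=a_k+a_l$ extends to such a map on the whole group. In our terms, double swaps have no unexpected additive conservation law. This does not imply irreducibility, since a move can be used only when the four bits have the right values, and it gives no rate of convergence.

Our proof borrows several ideas. Its division into a coarse global estimate and a local quadratic analysis follows the theory of mean-field Bose gases \citep{lewin2015}. In the global estimate we turn a function on $\{0,1\}^N$ into $N$ random $2\times2$ matrices, as in \citet{brandao2016} and \citet{huang2020}. We then apply the transference method of \citet{conlon2016}, with a dense model obtained by duality \citep{gowers2010,reingold2008}. The last step uses the spectral profile of \citet{goel2006}. No knowledge of these works is needed to read the proofs.

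\section{Convergence rate via levels}

\subsection{General strategy}

Let $f$ be a real function on $\X$ with $\pi(f^2)=1$. Extend it by zero and put $\psi=f\one_\X/\sqrt{\mu(\X)}$, a unit vector of $L^2(\mu)$. For $g=(i,j,k,l)\in\G$ define
\[
\Delta_g\psi=\psi(1,1,0,0,\cdot)-\psi(0,0,1,1,\cdot),\qquad
\cE(\psi)=\sum_{g\in\G}\|\Delta_g\psi\|^2 .
\]
The displayed arguments are $x_i,x_j,x_k,x_l$, so $\Delta_g\psi$ is a function of the other coordinates. We call $\cE(\psi)$ the energy. The Dirichlet form of the chain is
\begin{equation}\label{eq:dirichlet}
\cD(f)=\langle f,f-Pf\rangle_\pi=\frac1{2|\G|}\sum_{g\in\G}\min(p_ip_jq_kq_l,\ q_iq_jp_kp_l)\,\|\Delta_g\psi\|^2 .
\end{equation}
A typical index belongs to about $D=N^3/M$ moves. A spectral gap of order $1/N$ therefore means that $\cE(\psi)$ is at least of order $D$ whenever $\pi(f)=0$.

Put $\chi_i=(x_i-p_i)/\sqrt{p_iq_i}$. The products $\chi_S=\prod_{i\in S}\chi_i$ form an orthonormal basis of $L^2(\mu)$, and we write $\psi=\sum_S\hat\psi(S)\chi_S$. The \emph{level} of $\chi_S$ is $|S|$. Let $\psi_j$ be the part of $\psi$ at level $j$, let $\Pi_\ell$ be the projection onto levels at most $\ell$, and set
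\[
m_j=\|\psi_j\|^2,\qquad Z_\ell=\|\Pi_\ell\psi\|^2,\qquad
\alpha=\frac{d+1}2,\qquad \kappa_\ell=\frac{(\ell/N)^{\alpha}}{M}.
\]
We shall see that $\kappa_\ell$ is the largest possible order of $Z_\ell$ at low levels. The plan is to show that small energy forces $Z_\ell$ to attain this order, first at $\ell=\delta N$ and then down to the lowest level. Since $Z_0=\mu(\X)\pi(f)^2$, small energy will rule out $\pi(f)=0$.

\subsection{A double swap at first order}

Let $\partial_i\psi=\psi|_{x_i=1}-\psi|_{x_i=0}$. On those $\chi_S$ for which $S$ contains at most one index of $g$, the operator $\Delta_g$ agrees with
\[
\partial_g=\partial_i+\partial_j-\partial_k-\partial_l .
\]
If $|S|\le\delta N$ with $\delta$ small, few moves have two indices in $S$. At such levels the energy therefore controls $\sum_g\|\partial_g\psi_j\|^2$. This sum vanishes when $i\mapsto\partial_i\psi_j$ is an affine function of $a_i$, and it controls the distance from that situation,
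\begin{equation}\label{eq:y}
y_j=\min_{\lambda}\sum_{i}p_iq_i\,\|\partial_i\psi_j-\lambda(a_i)\|^2 .
\end{equation}
Here $\lambda$ ranges over affine functions whose coefficients are elements of $L^2(\mu)$. The $d+1$ affine directions are not controlled by the energy. They are controlled by the $d+1$ constraints, through an identity between consecutive levels.

\subsection{Shortcomings}

The first order analysis cannot extend to high levels. Each function $\exp(\ii\theta\cdot\sum_ix_ia_i)$ has zero energy, and for most $\theta$ it lies at levels of order $N$. A function supported on $\X$ has a fraction at most of order $1/M$ of its mass below level $\delta N$. We have to prove that this small fraction is present.

Coupling does not offer an evident alternative. A move that meets one disagreement between two chains is available to at most one of them, and using it creates three new disagreements. Nor is the dynamics of mean-field type: when $M\gg N^2$, a typical pair of indices belongs to no move at all.

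\section{Proposed analysis}

\subsection{Low and high levels}

Fix $d\ge1$ and $\gamma\in(0,1/4)$. The box $\Gamma$ depends on $N$.

\begin{assumption}[Covariates]\label{ass:cov}
The $a_i$ are independent and identically distributed, with $\gamma\le M\,\PP(a_1=z)\le1/\gamma$ for all $z\in\Gamma$. Moreover $\min_rM_r\to\infty$ as $N\to\infty$.
\end{assumption}

This covers continuous covariates with a density bounded above and below on a box, rounded to a fine grid.

\begin{assumption}[Fitted probabilities]\label{ass:fit}
The set $\X$ is not empty, $p\in[\gamma,1-\gamma]^N$, $\sum_ip_i=I$ and $\sum_ip_ia_i=b$.
\end{assumption}

The two equations are the likelihood equations of the logistic regression. Since an affine change of the log-odds preserves $\pi$, the assumption asks only that the fitted probabilities lie in $[\gamma,1-\gamma]$. It can be checked on the data.

Under Assumption~\ref{ass:cov} and the condition
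\begin{equation}\label{eq:range}
M\le N^3/(\log N)^{15},
\end{equation}
Appendix~\ref{app:design} defines a \emph{good event}. It depends only on the covariates, and its probability tends to one. The next three propositions hold on this event, for $N$ large, under Assumption~\ref{ass:fit}, and for every real unit vector $\psi$ that vanishes outside $\X$. Positive constants such as $c$ and $C$ depend only on $d$ and $\gamma$. Terms $o(1)$ are uniform in $p$, $I$, $b$, $\psi$ and the good covariates.

\begin{proposition}[Low levels]\label{prop:low}
There is $\delta_0>0$ such that for all odd integers $1\le K\le L\le\delta_0N$,
\[
\frac{Z_{L-1}}{\kappa_L}\le C\left(\frac{Z_{K-1}}{\kappa_K}+\frac{\cE(\psi)}{DK}+\frac LN\right)+o(1).
\]
\end{proposition}

\begin{proposition}[High levels]\label{prop:high}
There is $c_1>0$ with the following property. For every $\delta\in(0,1)$ there is $\varepsilon>0$ such that, for $N$ large,
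\[
\cE(\psi)\le\varepsilon ND\quad\Longrightarrow\quad Z_{\lfloor\delta N\rfloor}\ge c_1\delta^{\alpha}/M .
\]
\end{proposition}

These are proved in Appendices~\ref{app:low} and~\ref{app:high}. The constant $c_1$ does not depend on $\delta$, which is what allows them to be combined.

\begin{proposition}\label{prop:key}
There are $c_2,c_3,\delta>0$ such that for every odd integer $K\le\delta N$,
\[
Z_{K-1}\le c_2\kappa_K\quad\Longrightarrow\quad\cE(\psi)\ge c_3DK .
\]
\end{proposition}

\begin{proof}
Let $C$ be the constant of Proposition~\ref{prop:low}. Take $c_2=c_1/(4C)$ and $\delta=\min(\delta_0/2,c_2)$, and let $\varepsilon$ be given by Proposition~\ref{prop:high}. If $\cE(\psi)>\varepsilon ND$ we are done. Otherwise let $L$ be the smallest odd integer above $\delta N$. The two propositions give $c_1-o(1)\le c_1/2+C\cE(\psi)/(DK)$.
\end{proof}

\subsection{Spectral gap and mixing time}

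Taking $K=1$ in Proposition~\ref{prop:key} bounds the spectral gap. Larger values of $K$ show that small sets are left faster, because a function with small support has little mass at low levels. This gives the main result.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:cov} and \eqref{eq:range} hold. There are $c,C>0$, depending only on $d$ and $\gamma$, such that with probability tending to one the following statements hold for all $(p,I,b)$ satisfying Assumption~\ref{ass:fit}.
\begin{enumerate}
\item The chain is irreducible on $\X$, and its spectral gap lies between $c/N$ and $C/N$.
\item For every $\epsilon\in(0,1)$ and $t\ge CN\log(N/\epsilon)$, we have $\max_{x\in\X}\|P^t(x,\cdot)-\pi\|_{\mathrm{TV}}\le\epsilon$.
\item For $t\le cN\log N$, we have $\max_{x\in\X}\|P^t(x,\cdot)-\pi\|_{\mathrm{TV}}\ge1-N^{-1/2}$.
\end{enumerate}
\end{theorem}

For data drawn from the model, the exponent $3$ in \eqref{eq:range} is optimal.

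\begin{theorem}\label{thm:threshold}
Suppose that Assumption~\ref{ass:cov} holds. Given the covariates, draw $x^{\mathrm{obs}}$ from $\mu$, where $p\in[2\gamma,1-2\gamma]^N$ may depend on the covariates. Let $I$ and $b$ be the sums of $x^{\mathrm{obs}}$. With probability tending to one:
\begin{enumerate}
\item if $M\le N^3/(\log N)^{15}$, the three conclusions of Theorem~\ref{thm:main} hold;
\item if $M/N^3\to\infty$ and $\log M=o(N)$, then $\|P^t(x,\cdot)-\pi\|_{\mathrm{TV}}\ge1-e^{-cN}$ for all $x\in\X$ and all $t$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:theorems}.

\section{Discussion}

In the setting of Theorem~\ref{thm:main}, the smallest nontrivial moves are enough and no Markov basis has to be computed. The criterion involves only the product $M_1\cdots M_d$ and $N^3$, so it indicates how finely nuisance covariates can be recorded before double swaps fail. The statement is asymptotic, and the constants, some of which come from compactness arguments, are not explicit.

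The power $15$ in \eqref{eq:range} was not optimized, and the range between our two conditions on $M$ remains open. The result of \citet{conlon2017} suggests that the transition occurs at $M$ of order $N^3/\log N$. A count of moves suggests the threshold $N^{2r-1}$ for exchanges of $r$ ones and $r$ zeros, but we have proved only the case $r=2$. We also leave open whether the chain has a cutoff.

Our assumptions exclude a growing number of covariates, covariates with a bounded number of levels, and fitted probabilities that approach $0$ or $1$. In this last respect Theorem~\ref{thm:main} is more restrictive than the result of \citet{heng2020} for $d=0$. Finding a common extension is a natural next question.

\appendix

\section{Properties of the covariates}\label{app:design}

Assume Assumption~\ref{ass:cov} and \eqref{eq:range}. Set
\[
B=\lfloor\log\log N\rfloor,\qquad n_0=\Big\lceil\frac N{(\log N)^3}\Big\rceil,\qquad
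\tau=\frac{(\log N)^4}N,\qquad \eta=(\tau+M\tau^3)^{1/2}.
\]
Then $\eta\log N\to0$. Split $[N]$ into blocks $J_1,\dots,J_B$ whose sizes $n_\beta$ differ by at most one. Let $\G_0\subset\G$ consist of the moves whose indices lie in four different blocks.

For $z\in\mathbb Z^d$ write $\bar z=(z_r/M_r)_{r\le d}$. For $z\in\Gamma$ put $\omega(z)=1/(M\,\PP(a_1=z))\in[\gamma,1/\gamma]$. Let $\omega_i=\omega(a_i)$ and $\omega_g=\omega_i\omega_j\omega_k\omega_l$. For functions on $\mathbb Z^d$ we use the normalizations
\[
\|f\|_1=\frac1M\sum_z|f(z)|,\qquad (f*f')(z)=\frac1M\sum_{z'}f(z')f'(z-z').
\]
The reflection of $f$ is $z\mapsto f(-z)$. The function $\nu_\beta=(M/n_\beta)\sum_{i\in J_\beta}\omega_i\one_{a_i}$ has expectation $\one_\Gamma$. We call an event \emph{very likely} if its probability is $1-O(N^{-50})$.

\subsection{Resampling}

Call a triple of real functions $(f_1,f_2,f_3)$, each supported on $\Gamma$ or $-\Gamma$, \emph{spread} if $\|f_s\|_1\le C$ for each $s$ and if, for every $S\subset\{1,2,3\}$, the convolution of the $|f_s|$, $s\in S$, is at most $C(1+M\tau^{|S|})$ everywhere. The empty convolution is $M\one_0$, and it satisfies this bound.

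\begin{lemma}\label{lem:resample}
Let $(f_1,f_2,f_3)$ be spread and $n\ge n_0$. Let $(X_r,\xi_r)_{r\le n}$ be independent copies of a pair with $|\xi|\le C$, $M\E[\xi\one(X=z)]=f_1(z)$ and $M\E[|\xi|\one(X=z)]=|f_1(z)|$. Put $f_1'=(M/n)\sum_r\xi_r\one_{X_r}$. It is very likely that $(f_1',f_2,f_3)$ is spread, with a larger constant, and that $\|(f_1'-f_1)*f_2*f_3\|_\infty\le C\eta$.
\end{lemma}

\begin{proof}
For any $G$ we have $(f_1'*G)(z)=n^{-1}\sum_r\xi_rG(z-X_r)$. Suppose that $G$ is supported in a fixed multiple of the box $\Gamma-\Gamma$. Since $\log N/n\le\tau$, Bernstein's inequality and a union bound over $O(M)$ points make it very likely that
\[
\|(f_1'-f_1)*G\|_\infty\le C\big(\tau\|G\|_\infty\,\big\||f_1|*|G|\big\|_\infty\big)^{1/2}+C\tau\|G\|_\infty .
\]
For $G=f_2*f_3$ the right side is at most $C\eta$. To see that the new triple is spread, use the same inequality with $|\xi_r|$ and $|f_1|$ in place of $\xi_r$ and $f_1$, and with $G$ the convolution of the $|f_s|$, $s\in S\setminus\{1\}$.
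\end{proof}

\subsection{The good event}

The good event is the intersection of the five events (G1)--(G5) below.

\medskip\noindent\textbf{(G1)} \emph{Take three distinct blocks $\beta_1,\beta_2,\beta_3$. Every triple whose $s$-th member is $\nu_{\beta_s}$ or $\one_\Gamma$, possibly reflected, is spread. Its convolution changes by at most $C\eta$ if each $\nu_{\beta_s}$ is replaced by $\one_\Gamma$.}

This is very likely for each choice of blocks. Start from indicators and apply Lemma~\ref{lem:resample} up to three times, with $X=a_i$ and $\xi=\omega_i$.

\medskip\noindent\textbf{(G2)} \emph{For all $\beta$ and $\theta\in\mathbb R^d$, $|M^{-1}\sum_z(\nu_\beta-\one_\Gamma)(z)e^{\ii\theta\cdot z}|\le C\sqrt\tau$.}

This follows from Hoeffding's inequality on a grid of $\theta$ of mesh $N^{-5}$.

\medskip\noindent\textbf{(G3)} \emph{Take four distinct blocks. Let $G=\nu_{\beta_3}*\nu_{\beta_4}-\one_\Gamma*\one_\Gamma$, or the same function with both second factors reflected. For either sign, the matrix $(G(a_i\pm a_j))_{i\in J_{\beta_1},j\in J_{\beta_2}}$ has operator norm at most $C\eta N/B$.}

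We sample columns and then rows, as in \citet{rudelson2007}. The matrix Chernoff inequality \citep[Theorem 1.1]{tropp2012} gives the following. If $\zeta_1,\dots,\zeta_n$ are independent copies of a vector $\zeta$ of dimension at most $N^3$, with $|\zeta|^2\le L$ and $n\ge n_0$, it is very likely that
\[
\Big\|\frac1n\sum_r\zeta_r\zeta_r^{\mathsf T}\Big\|\le C\big(\|\E\zeta\zeta^{\mathsf T}\|+\tau L\big).
\]
Condition on blocks $\beta_3,\beta_4$ and take $\zeta=M^{-1/2}(G(z\pm a_j))_{z\in\Gamma}$. By (G2) the Fourier transform of $G$, normalized by $M^{-1}$, is at most $C\sqrt\tau$. Hence $\|\E\zeta\zeta^{\mathsf T}\|\le C\tau$. By (G1), $|\zeta|^2\le\|G\|_\infty\|G\|_1\le C(1+M\tau^2)$. So the matrix $(G(z\pm a_j))_{z\in\Gamma,j\in J_{\beta_2}}$ has squared norm at most $C\eta^2Mn_{\beta_2}$. Now condition on block $\beta_2$ too, and take $\zeta=n_{\beta_2}^{-1/2}(G(a_i\pm a_j))_{j\in J_{\beta_2}}$. The previous bound gives $\|\E\zeta\zeta^{\mathsf T}\|\le C\eta^2$. By (G1), $|\zeta|^2\le\|G\|_\infty\max_zn_{\beta_2}^{-1}\sum_j|G(z\pm a_j)|\le C(1+M\tau^2)$. This yields (G3).

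\medskip\noindent\textbf{(G4)} \emph{Every index belongs to at most $CD$ moves of $\G$.}

By (G1), for each $z$ there are at most $CD$ triples $(j,k,l)$ in distinct blocks with $z=a_k+a_l-a_j$. By symmetry and Markov's inequality, with probability $1-o(1)$ this holds for all but a fraction $N^{-10}$ of the balanced partitions into $B$ blocks. Each triple of distinct indices is separated by at least half of the partitions, and there are at most $N^3$ triples. Averaging over partitions gives (G4).

\medskip
The last event involves a deterministic set $\cT$ of real functions on $\Gamma$. It consists of two families.
\begin{itemize}
\item The convolutions of three functions of the form $(M/n_0)\sum_{r\le n_0}\xi_r\one_{X_r}$, with $X_r\in\pm\Gamma$ and $\xi_r\in\{0,\pm1/\gamma\}$. We keep only those bounded by a sufficiently large constant $C$.
\item The products of $1/\omega(z)$ with $1$, $\bar z_r$, $\cos(\theta\cdot z)$ and $\sin(\theta\cdot z)$, for $\theta\in2\pi N^{-4}\mathbb Z^d$.
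\end{itemize}
Then $\log|\cT|\le CN/(\log N)^2$. On (G1) we have the following approximation property.

\medskip\noindent\textbf{(T)} \emph{If $f_1,f_2,f_3$ are real and are dominated in absolute value by the members of a triple in (G1), then on $\Gamma$ the function $f_1*f_2*f_3$ is uniformly within $C\eta$ of an element of $\cT$.}

Indeed, such a triple is spread and $\|f_s\|_1\le1/\gamma$. Apply Lemma~\ref{lem:resample} to each member in turn, with $n=n_0$. Take $(X,\xi)=(z,\gamma^{-1}\operatorname{sign}f_s(z))$ with probability $\gamma|f_s(z)|/M$, and $\xi=0$ with the remaining probability.

Let $\cK$ be the set of positive semidefinite Hermitian $2\times2$ matrices with trace in $[\gamma,1]$. For Hermitian $O$ put $h(O)=\max_{R\in\cK}\tr(OR)$. A \emph{test} is a function $z\mapsto\pm F(z)E$, where $F\in\cT$ and $E$ belongs to a fixed orthonormal basis of the Hermitian $2\times2$ matrices. Let $\cO$ be the set of averages of $\lceil B^3\log N\rceil$ tests. Then $\log|\cO|\le CB^3N/\log N$. By random sampling and Hoeffding's inequality, every convex combination of tests is uniformly within $CB^{-3/2}$ of an element of $\cO$.

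\medskip\noindent\textbf{(G5)} \emph{For all $\beta$ and $O\in\cO$, $\ n_\beta^{-1}\sum_{i\in J_\beta}\omega_ih(O(a_i))\le M^{-1}\sum_zh(O(z))+1/B$.}

By Hoeffding's inequality, this fails with probability at most $B|\cO|e^{-cN/B^3}=o(1)$.

\subsection{Consequences}

For $\theta\in\mathbb R^{1+d}$ write $\theta(z)=\theta_0+\sum_r\theta_rz_r$ and $|\theta|_*^2=\theta_0^2+\sum_rM_r^2\theta_r^2$.

\begin{lemma}\label{lem:design}
On the good event, for $N$ large:
\begin{enumerate}
\item[(a)] $cND\le|\G_0|\le|\G|\le CND$.
\item[(b)] For every $S\subset[N]$, at most $CD|S|(\eta+|S|/N)$ moves of $\G_0$ have two or more indices in $S$.
\item[(c)] For every $v\in\mathbb R^N$, $\ \sum_{g\in\G_0}(v_i+v_j-v_k-v_l)^2\ge cD\min_{\lambda\text{ affine}}\sum_i(v_i-\lambda(a_i))^2$.
\item[(d)] For every affine $\lambda$, $\ \sum_i\lambda(a_i)^2\ge cN\max_\Gamma\lambda^2$.
\item[(e)] For every $\theta\in[-\pi,\pi]^{1+d}$, $\ \sum_i|e^{\ii\theta(a_i)}-1|^2\ge cN\min(1,|\theta|_*^2)$.
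\end{enumerate}
\end{lemma}

\begin{proof}
Fix $i$, and fix the blocks of $j,k,l$. The sum of $\omega_j\omega_k\omega_l$ over the resulting moves equals the product of the three block sizes, divided by $M$, times a triple convolution from (G1) evaluated at $a_i$. The corresponding convolution of indicators lies between $c$ and $C$ on $\Gamma$. Together with (G4), this gives (a).

Similarly, fix two indices of a move and the blocks $\beta_3,\beta_4$ of the other two. The weighted number of completions is $n_{\beta_3}n_{\beta_4}/M$ times a double convolution from (G3), evaluated at the sum or the difference of the two covariates. Write that convolution as $G$ plus a function bounded by $1$, and apply (G3) to the vector $(\omega_i\one_S(i))_i$. Summing over blocks and using the Cauchy--Schwarz inequality gives (b).

By (G2), the measure $N^{-1}\sum_i\omega_i\delta_{\bar a_i}$ converges weakly to Lebesgue measure on $[0,1]^d$. This gives (d). For (e), suppose first that $M_r|\theta_r|\ge1/d$ for some $r\ge1$. Then $|M^{-1}\sum_{z\in\Gamma}e^{\ii\theta(z)}|\le1-c$, and (G2) concludes. Otherwise $|\theta(z)-\theta_0|\le1$ on $\Gamma$. If $|\theta_0|>2$, every $\theta(a_i)$ is at distance at least $1$ from $2\pi\mathbb Z$. If $|\theta_0|\le2$, then $|e^{\ii\theta(a_i)}-1|\ge c|\theta(a_i)|$, and (d) applies.

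For (c), consider on $L^2([0,1]^d)$ the form
\[
Q(\varphi)=\int\big(\varphi(z_1)+\varphi(z_2)-\varphi(z_3)-\varphi(z_4)\big)^2\,dz_1dz_2dz_3
=\int k_1\varphi^2+\iint k_2\,\varphi\otimes\varphi,
\]
where $z_4=z_1+z_2-z_3$ and all four points lie in the cube. The kernels $k_1,k_2$ are continuous and $k_1\ge c$. If $Q(\varphi)=0$, then $k_1\varphi=-\int k_2(\cdot,z)\varphi(z)dz$, so $\varphi$ is continuous. It then satisfies $\varphi(z_1)+\varphi(z_2)=2\varphi((z_1+z_2)/2)$, so it is affine. As $k_2$ defines a compact operator, zero is an isolated eigenvalue. Therefore $Q(\varphi)\ge c\operatorname{dist}(\varphi,\text{affine})^2$.

Both sides of (c) are unchanged when an affine function of $a_i$ is added to $v_i$. So we may assume that $v$ is orthogonal to these functions and that $N^{-1}\sum v_i^2=1$. Expand the square, and use (G1) for the square terms and (G3) for the cross terms. Tuples of blocks with a repetition contribute $O(1/B)$ to the main terms. Since $\min_rM_r\to\infty$, we get
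\[
\frac1{ND}\sum_{g\in\G_0}\omega_g(v_i+v_j-v_k-v_l)^2
=\frac1N\sum_i\omega_ik_1(\bar a_i)v_i^2+\frac1{N^2}\sum_{i,j}\omega_i\omega_jk_2(\bar a_i,\bar a_j)v_iv_j+o(1).
\]
Cut the cube into subcubes whose side tends to zero slowly. Divide each subcube among the points $\bar a_i$ it contains, in proportion to $\omega_i$. By weak convergence, index $i$ receives a set of measure $(1+o(1))\omega_i/N$ lying within $o(1)$ of $\bar a_i$. Let $\varphi$ equal $v_i$ on that set. The last display is $Q(\varphi)+o(1)$, and $\operatorname{dist}(\varphi,\text{affine})^2\ge\gamma-o(1)$. This proves (c).
\end{proof}

\section{Low levels: proof of Proposition~\ref{prop:low}}\label{app:low}

Let $\sigma_i=\sqrt{p_iq_i}\,\partial_i$. It maps $\chi_S$ to $\chi_{S\setminus\{i\}}$ if $i\in S$, and to zero otherwise. The operator $\cN_i=\sigma_i^*\sigma_i$ is the projection onto the $\chi_S$ with $i\in S$, and $\cN=\sum_i\cN_i$ multiplies $\chi_S$ by $|S|$. Let $U_\theta$ be multiplication by $\exp(-\ii\sum_i\theta(a_i)x_i)$. Integrals over $\theta\in[-\pi,\pi]^{1+d}$ refer to the uniform probability measure.

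\subsection{Functions with fixed sums}

\begin{lemma}\label{lem:fiber}
There is $\delta_0>0$ with the following property. Let $J\subset[N]$ omit at most four indices. Let $F$ be a function of $(x_i)_{i\in J}$, supported on a set where $\sum_{i\in J}x_i$ and $\sum_{i\in J}x_ia_i$ are constant. Then $\|\Pi_\ell F\|^2\le C\kappa_\ell\|F\|^2$ for $1\le\ell\le4\delta_0N$.
\end{lemma}

\begin{proof}
We work with the coordinates in $J$ only. By Fourier inversion, multiplication by the indicator of the set is an average of the $U_\theta$ with coefficients of modulus one. Hence $\|\Pi_\ell F\|^2\le\|F\|^2\int\|\Pi_\ell U_\theta\Pi_\ell\|\,d\theta$. Moreover $\|\Pi_\ell U_\theta\Pi_\ell\|\le e^{2\ell}\|e^{-\cN}U_\theta e^{-\cN}\|$, and the last operator is a tensor product over $i$.

Consider one factor, with $\vartheta=\theta(a_i)$. Let $\phi\in L^2(\mu_i)$ be a unit vector, $\phi'=e^{-\cN_i}\phi$ and $\phi''=e^{-\ii\vartheta x_i}\phi'$. Then
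\[
\|e^{-\cN_i}\phi''\|^2=1-(1-e^{-2})(\Var\phi+\Var\phi'').
\]
If $\Var\phi$ is below a small constant, then $|\phi'(1)|\ge1/2$. In that case the inequality
\[
|e^{\ii\vartheta}-1|\,|\phi'(1)|\le|\phi'(1)-\phi'(0)|+|\phi''(1)-\phi''(0)|
\]
gives $\Var\phi+\Var\phi''\ge c|e^{\ii\vartheta}-1|^2$. In the other case this bound is immediate. So the factor has norm at most $\exp(-c|e^{\ii\vartheta}-1|^2)$. By Lemma~\ref{lem:design}(e),
\[
\int\|\Pi_\ell U_\theta\Pi_\ell\|\,d\theta\le\int\min\big(1,Ce^{2\ell-cN\min(1,|\theta|_*^2)}\big)d\theta\le C\kappa_\ell+Ce^{2\ell-cN}.
\]
The last term is negligible when $\delta_0$ is small, since $M\le N^3$.
\end{proof}

\subsection{The energy controls $y_j$}

Let $u^1,\dots,u^{d+1}$ be an orthonormal basis of the space of vectors $(\sqrt{p_iq_i}\,\lambda(a_i))_i$ with $\lambda$ affine. By Lemma~\ref{lem:design}(d), their entries are at most $C/\sqrt N$ in absolute value. Put $A_r=\sum_iu^r_i\sigma_i$. Solving the least squares problem \eqref{eq:y} gives
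\begin{equation}\label{eq:y2}
y_j=jm_j-\sum_{r=1}^{d+1}\|A_r\psi_j\|^2 .
\end{equation}
For the same reason, the minimum in \eqref{eq:y} with $\Pi_\ell\psi$ in place of $\psi_j$ is $\sum_{j\le\ell}y_j$.

\begin{lemma}\label{lem:y}
For $1\le\ell\le2\delta_0N$, $\ \sum_{j\le\ell}y_j\le C\kappa_\ell\big(\cE(\psi)/D+\eta\ell+\ell^2/N\big)$.
\end{lemma}

\begin{proof}
Fix $g\in\G_0$, and identify it with its set of indices. Write $\psi=\sum_{S\subset g}\chi_S\psi^S$, where each $\psi^S$ depends on the coordinates outside $g$. Then
\[
\Delta_g\psi=\sum_{i\in g}\pm\frac{\psi^{\{i\}}}{\sqrt{p_iq_i}}+\sum_{|S|\ge2}c_S\psi^S,\qquad
\partial_g\Pi_\ell\psi=\sum_{i\in g}\pm\frac{\Pi_{\ell-1}\psi^{\{i\}}}{\sqrt{p_iq_i}}+\sum_{|S|\ge2}F_S\,\Pi_{\ell-|S|}\psi^S .
\]
The signs are the same in both formulas, the $c_S$ are bounded constants, and the $F_S=\partial_g\chi_S$ are bounded functions of the coordinates in $g$. Apply $\Pi_{\ell-1}$ to the first formula and subtract it from the second. This gives
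\[
\|\partial_g\Pi_\ell\psi\|^2\le2\|\Pi_{\ell-1}\Delta_g\psi\|^2+C\sum_{|S|\le\ell+3,\ |S\cap g|\ge2}\hat\psi(S)^2 .
\]
Lemma~\ref{lem:fiber} applies to $\Delta_g\psi$, so the first term is at most $C\kappa_\ell\|\Delta_g\psi\|^2$. Now sum over $g\in\G_0$. By Lemma~\ref{lem:design}(b) and Lemma~\ref{lem:fiber}, the second terms add up to at most
\[
CD\ell(\eta+\ell/N)Z_{\ell+3}\le CD\kappa_\ell(\eta\ell+\ell^2/N).
\]
For the left side, apply Lemma~\ref{lem:design}(c) at each $x$ to $v_i=\partial_i\Pi_\ell\psi(x)$ and integrate. The result is at least $cD\sum_{j\le\ell}y_j$.
\end{proof}

\subsection{A recursion between levels}

Fix $r$, and write $u=u^r$ and $A=A_r$. Multiplication by $\chi_i$ is the operator $\sigma_i+\sigma_i^*+c_i\cN_i$, where $c_i=(q_i-p_i)/\sqrt{p_iq_i}$ is bounded. By Assumption~\ref{ass:fit}, $\sum_iu_i\chi_i$ vanishes on $\X$, so its product with $\psi$ is zero. Put $V=\sum_iu_ic_i\cN_i$ and $\psi_{-1}=0$. Taking the part at level $j$ gives
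\begin{equation}\label{eq:three}
A\psi_{j+1}+A^*\psi_{j-1}+V\psi_j=0 .
\end{equation}
Direct computation gives
\[
AA^*-A^*A=\sum_iu_i^2(1-2\cN_i)\le1,\qquad AV-VA=\sum_iu_i^2c_i\sigma_i .
\]
On level $j$, the operators $A$, $V$ and $AV-VA$ have norms at most $\sqrt j$, $Cj/\sqrt N$ and $C\sqrt{j/N}$ respectively.

Let $s_j=\|A\psi_j\|^2$ and $t_j=\langle V\psi_j,A\psi_{j+1}\rangle$. Then $\|A^*\psi_{j-1}\|^2\le s_{j-1}+m_{j-1}$, and
\[
\langle V\psi_j,A^*\psi_{j-1}\rangle=t_{j-1}+\langle(AV-VA)\psi_j,\psi_{j-1}\rangle .
\]
Taking the inner product of \eqref{eq:three} with $A\psi_{j+1}-A^*\psi_{j-1}$, we obtain
\[
s_{j+1}-s_{j-1}\le m_{j-1}-(t_j-t_{j-1})+C\sqrt{j/N}\,(m_j+m_{j-1}).
\]
Sum over $0\le j\le\ell$, where $\ell\ge1$. We have $s_{-1}=s_0=t_{-1}=0$ and $|t_\ell|\le C\sqrt{\ell/N}\,\ell(m_\ell+m_{\ell+1})$. Hence
\[
s_\ell+s_{\ell+1}\le Z_{\ell-1}+C\sqrt{\ell/N}\,\big(Z_{\ell-1}+\ell(m_\ell+m_{\ell+1})\big).
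\]
Now sum over the $2\alpha$ values of $r$. By \eqref{eq:y2}, the left side becomes at least $\ell(m_\ell+m_{\ell+1})-y_\ell-y_{\ell+1}$. Decrease $\delta_0$ so that the multiple of $\ell(m_\ell+m_{\ell+1})$ on the right can be absorbed. For $\ell\le\delta_0N$ this gives
\[
Z_{\ell+1}\le\Big(1+\frac{2\alpha}\ell+\frac C{\sqrt{\ell N}}\Big)Z_{\ell-1}+\frac{2(y_\ell+y_{\ell+1})}\ell .
\]
The product of the factors in parentheses over odd $\ell\in[j,L)$ is at most $C(L/j)^\alpha$. Iterating over odd $\ell$ from $K$ to $L-2$ yields
\[
\frac{Z_{L-1}}{\kappa_L}\le C\frac{Z_{K-1}}{\kappa_K}+C\sum_{K\le j<L}\frac{y_j}{j\kappa_j}.
\]
Split the sum into ranges $[\ell/2,\ell)$ with $\ell=2K,4K,\dots$, and apply Lemma~\ref{lem:y} to each. The sum is at most $C(\cE(\psi)/(DK)+\eta\log N+L/N)$. Since $\eta\log N\to0$, Proposition~\ref{prop:low} follows. \qed

\section{High levels: proof of Proposition~\ref{prop:high}}\label{app:high}

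In this appendix the $L^2$ spaces are complex, and $2\times2$ matrices are indexed by $\{0,1\}$.

\subsection{Random matrices that represent $\psi$}

For a Hermitian matrix $O$, let $O^{[i]}$ be the operator on $L^2(\mu_i)$ whose quadratic form is
\[
\phi\mapsto p_iq_i\sum_{s,t}\overline{\phi(s)}\,O_{st}\,\phi(t)=\tr\big(O\,p_iq_i\,\phi\phi^*\big).
\]
Here $\phi$ is viewed as the column $(\phi(0),\phi(1))$. If $\phi$ is a unit vector of $L^2(\mu_i)$, then $p_iq_i\phi\phi^*\in\cK$. Hence $O^{[i]}\le h(O)$. We use two examples.
\begin{itemize}
\item For $O=\operatorname{diag}(-1,1)$, the operator $O^{[i]}$ is multiplication by $x_i-p_i$.
\item Let $O_\vartheta$ be defined by $\tr(O_\vartheta R)=\tr R-2\Rea(e^{-\ii\vartheta}R_{10})$ for Hermitian $R$. Then $\sum_iO_{\theta(a_i)}^{[i]}=U_\theta^*\cN U_\theta$.
\end{itemize}

In $L^2(\mu_i)$ consider the six unit vectors $1$, $\chi_i$, $(1\pm\chi_i)/\sqrt2$ and $(1\pm\ii\chi_i)/\sqrt2$. Let $P_v$ be the projection onto $v$. Checking on the identity and the three Pauli matrices shows that, for every operator $T$,
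\[
\frac13\sum_vP_v=\mathrm{Id},\qquad \frac13\sum_v\big(3\langle v,Tv\rangle-\tr T\big)P_v=T .
\]
For $\phi\in L^2(\mu)$, let $\PP_\phi$ give mass $3^{-N}|\langle v_1\otimes\dots\otimes v_N,\phi\rangle|^2$ to each choice $(v_1,\dots,v_N)$ of these vectors. Its total mass is $\|\phi\|^2$. Given such a choice, define Hermitian matrices $\hat R_i$ by
\[
\tr(O\hat R_i)=3\langle v_i,O^{[i]}v_i\rangle-\tr O^{[i]}\quad\text{for all Hermitian }O .
\]
They are uniformly bounded. For functions $Y_i$ of $v_i$, the integral of $\prod_iY_i$ is $\langle\phi,\bigotimes_i(\frac13\sum_vY_i(v)P_v)\phi\rangle$. Consequently, for $S\subset[N]$, bounded Hermitian $O_i$ and $|s|\le1$,
\begin{align}
\int\prod_{i\in S}\tr(O_i\hat R_i)\,d\PP_\phi&=\Big\langle\phi,\prod_{i\in S}O_i^{[i]}\phi\Big\rangle,\label{eq:unbiased}\\
\int\exp\Big(s\sum_{i\in S}\tr(O_i\hat R_i)\Big)d\PP_\phi&\le e^{Cs^2|S|}\Big\langle\phi,\exp\Big(s\sum_{i\in S}O_i^{[i]}\Big)\phi\Big\rangle.\label{eq:laplace}
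\end{align}
For \eqref{eq:laplace}, the $i$-th tensor factor is positive and at most $1+sO_i^{[i]}+Cs^2\le e^{Cs^2}\exp(sO_i^{[i]})$.

Define the multilinear form
\[
H(R,R',R'',R''')=R_{11}R'_{11}R''_{00}R'''_{00}+R_{00}R'_{00}R''_{11}R'''_{11}-2\Rea\big(R_{10}R'_{10}R''_{01}R'''_{01}\big).
\]
By linearity, \eqref{eq:unbiased} gives, for $g=(i,j,k,l)$,
\begin{equation}\label{eq:energy}
\int H(\hat R_i,\hat R_j,\hat R_k,\hat R_l)\,d\PP_\psi=\|\Delta_g\psi\|^2\prod_{n\in g}p_nq_n .
\end{equation}
For $R:\Gamma\to\cK$ we define the dense energy
\[
\cH(R)=M^{-3}\sum_{z_1+z_2=z_3+z_4}H\big(R(z_1),R(z_2),R(z_3),R(z_4)\big).
\]
Each of its terms is nonnegative, because $|R_{10}|^2\le R_{00}R_{11}$ on $\cK$.

\subsection{From the sample to the box}

\begin{lemma}\label{lem:dense}
With $\PP_\psi$-probability $1-o(1)$ there is $R:\Gamma\to\cK$ such that
\begin{align}
\frac1N\sum_iF(a_i)\hat R_i&=\frac1M\sum_z\frac{F(z)R(z)}{\omega(z)}+o(1),\label{eq:linear}\\
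\frac1{ND}\sum_{g\in\G_0}\omega_gH(\hat R_i,\hat R_j,\hat R_k,\hat R_l)&=\cH(R)+o(1).\label{eq:count}
\end{align}
Here \eqref{eq:linear} holds uniformly for $F(z)=\bar z_r$ and for $F(z)=e^{\ii\theta(z)}$, $\theta\in\mathbb R^{1+d}$.
\end{lemma}

\begin{proof}
Fix a block $\beta$ and $O\in\cO$. By \eqref{eq:laplace} and the bound $O^{[i]}\le h(O)$, the inequality
\[
\frac1{n_\beta}\sum_{i\in J_\beta}\omega_i\tr\big(O(a_i)\hat R_i\big)\le\frac1{n_\beta}\sum_{i\in J_\beta}\omega_ih(O(a_i))+\frac1B
\]
fails with probability at most $e^{-cN/B^3}$. So it holds for all $\beta$ and $O\in\cO$ with probability $1-o(1)$. We work on that event. By (G5) and the approximation property of $\cO$, every convex combination $O$ of tests satisfies
\[
\frac1{n_\beta}\sum_{i\in J_\beta}\omega_i\tr\big(O(a_i)\hat R_i\big)\le\max_{R:\Gamma\to\cK}\frac1M\sum_z\tr\big(O(z)R(z)\big)+\frac3B .
\]
By the minimax theorem, a single $R_\beta:\Gamma\to\cK$ achieves this bound for all tests at once. Put $\hat f_\beta=(M/n_\beta)\sum_{i\in J_\beta}\omega_i\hat R_i\one_{a_i}$. As tests come with both signs,
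\begin{equation}\label{eq:tests}
\Big\|\frac1M\sum_zF(z)\big(\hat f_\beta(z)-R_\beta(z)\big)\Big\|\le\frac CB\qquad\text{for all }F\in\cT .
\end{equation}
Let $R=\sum_\beta(n_\beta/N)R_\beta$. The second family in $\cT$ gives \eqref{eq:linear}.

For \eqref{eq:count}, let $\cH(\cdot,\cdot,\cdot,\cdot)$ denote the four-linear version of $\cH$. The left side of \eqref{eq:count} is the sum, over distinct blocks, of
\[
N^{-4}n_{\beta_1}n_{\beta_2}n_{\beta_3}n_{\beta_4}\,\cH(\hat f_{\beta_1},\hat f_{\beta_2},\hat f_{\beta_3},\hat f_{\beta_4}).
\]
Replace the four arguments by $R_{\beta_1},\dots,R_{\beta_4}$, one at a time. Take real and imaginary parts of matrix entries. Each replacement then produces a bounded number of terms $M^{-1}\sum_zf(z)(f_1*f_2*f_3)(z)$. Here $f$ comes from an entry of some $\hat f_\beta-R_\beta$, and $f_1,f_2,f_3$ are as in (T), up to constant factors. By (T) and \eqref{eq:tests}, each term is $O(\eta+1/B)$. Finally, adding the tuples of blocks with a repetition changes the dense expression by $O(1/B)$ and turns it into $\cH(R)$.
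\end{proof}

\subsection{Near-minimizers of the dense energy}

\begin{lemma}\label{lem:stable}
Consider a sequence of boxes with $\min_rM_r\to\infty$ and of maps $R:\Gamma\to\cK$. Suppose that $\cH(R)\to0$, and that for every affine function $\lambda$,
\begin{equation}\label{eq:balance}
\frac1M\sum_z\frac{R_{11}(z)-R_{00}(z)}{\omega(z)}\,\lambda(\bar z)\to0 .
\end{equation}
Put $u=2R_{10}/\tr R$. Then $\min_\theta M^{-1}\sum_z|u(z)-e^{\ii\theta(z)}|\to0$.
\end{lemma}

\begin{proof}
It suffices to prove the claim along a subsequence of any given subsequence. We view functions on $\Gamma$ as step functions on $[0,1]^d$. Sums involving $z$ and $z+s$ are restricted to $z,z+s\in\Gamma$.

We use the following compactness fact. Suppose that bounded functions $\varphi$ satisfy, for each fixed small $\varsigma>0$,
\begin{equation}\label{eq:compact}
\text{the average of }M^{-1}\sum_z|\varphi(z+s)-\varphi(z)|\text{ over }|\bar s|_\infty\le\varsigma\text{ is at most }C\varsigma+o(1).
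\end{equation}
Then they have a subsequence converging in $L^1$. Indeed, they are within $C\varsigma+o(1)$ of their moving averages at scale $\varsigma$, which are uniformly Lipschitz on the grid.

Put $\rho=R_{11}/\tr R$, so that $|u|^2\le4\rho(1-\rho)\le1$. For a quadruple $z_1+z_2=z_3+z_4$, let subscripts denote evaluation at these points, and set
\[
G=\rho_1\rho_2(1-\rho_3)(1-\rho_4),\qquad G'=(1-\rho_1)(1-\rho_2)\rho_3\rho_4 .
\]
Each term of $\cH(R)$ is at least $\gamma^4$ times
\begin{equation}\label{eq:term}
G+G'-\tfrac18\Rea(u_1u_2\overline{u_3}\,\overline{u_4})\ \ge\ (\sqrt G-\sqrt{G'})^2\ \ge\ (G-G')^2/4 .
\end{equation}

\emph{Step 1: $\rho\to1/2$ in $L^1$.} If $\rho_1\ge\rho_3$ and $\rho_2\ge\rho_4$, then $G-G'\ge(\rho_1-\rho_3)(\rho_2-\rho_4)$. Let
\[
U_\pm(s)=M^{-1}\sum_z\big(\rho(z+s)-\rho(z)\big)_\pm .
\]
Taking $z_1=z_3+s$ and $z_4=z_2+s$, we deduce from \eqref{eq:term} that $M^{-1}\sum_sU_+(s)U_-(s)\to0$. The difference $U_+(s)-U_-(s)$ consists of boundary terms and is $O(|\bar s|)$. Thus $U_++U_-\le C|\bar s|+2\sqrt{U_+U_-}$, which gives \eqref{eq:compact}.

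Let $\rho_\infty$ be a subsequential limit. The limiting functions $U_\pm$ are continuous in the shift, so their product vanishes identically. In other words, for each shift $s$, the function $\rho_\infty(\cdot+s)-\rho_\infty$ has a single sign almost everywhere. Letting $s$ tend to zero along a ray, we see that each directional derivative of $\rho_\infty$, as a distribution on the open cube, has a single sign. The same holds for any mollification $\tilde\rho$ of $\rho_\infty$, on a slightly smaller cube.

It follows that the gradients of $\tilde\rho$ at different points are nonnegative multiples of one vector. Otherwise some direction would have derivatives of both signs. So $\tilde\rho$ is a monotone function of a linear form, and $(2\tilde\rho-1)\lambda\ge0$ for some affine $\lambda$ with coefficient vector of norm one. Passing to the limit, there is a nonzero affine $\lambda$ with $(2\rho_\infty-1)\lambda\ge0$ almost everywhere. For this $\lambda$, the left side of \eqref{eq:balance} is at least $\gamma^2\int|2\rho_\infty-1||\lambda|-o(1)$. Hence $\rho_\infty=1/2$.

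\emph{Step 2: the phase.} Now $G$ and $G'$ tend to $1/16$ on average over quadruples. By \eqref{eq:term},
\begin{equation}\label{eq:phase}
M^{-3}\sum_{z_1+z_2=z_3+z_4}\big(1-\Rea(u_1u_2\overline{u_3}\,\overline{u_4})\big)\to0 .
\end{equation}
What remains is a standard linearity test \citep[see][]{eisner2012}, and we include a proof. By \eqref{eq:phase} and Parseval's identity, some Fourier coefficient of $u$ has modulus at least $cM$. Multiplying $u$ by a character preserves \eqref{eq:phase}, so we may assume that $S=M^{-1}\sum_zu(z)$ has $|S|\ge c$. Put
\[
W(s)=M^{-2}\sum_{z,z'}|u(z+s)u(z')-u(z)u(z'+s)| .
\]
By \eqref{eq:phase} and the Cauchy--Schwarz inequality, $M^{-1}\sum_sW(s)\to0$. Summing over $z'$ inside the modulus gives
\[
M^{-1}\sum_z|u(z+s)S_s-u(z)S_s'|\le W(s),
\]
where $S_s$ and $S'_s$ are partial sums of $u/M$, both within $C|\bar s|$ of $S$. This implies \eqref{eq:compact} for $u$.

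A subsequential limit $u_\infty$ has modulus one, by \eqref{eq:phase}. For each small shift $s$ it satisfies $u_\infty(\cdot+s)=(1+O(|s|))u_\infty$, with a factor that does not depend on the point. Hence each partial derivative of $u_\infty$ is a constant multiple of $u_\infty$. So $u_\infty$ is the exponential of $\ii$ times an affine function. Undoing the multiplication by a character finishes the proof.
\end{proof}

\subsection{Conclusion}

Fix $\delta\in(0,1)$. Consider any sequence $N\to\infty$ of good covariates, parameters $(p,I,b)$ and vectors $\psi$ with $\cE(\psi)=o(ND)$. It is enough to show that $Z_{\lfloor\delta N\rfloor}\ge c_1\delta^\alpha/M$ eventually, with $c_1$ depending only on $d$ and $\gamma$.

Take $R$ from Lemma~\ref{lem:dense}. The left side of \eqref{eq:count} is bounded, by Lemma~\ref{lem:design}(a), and its $\PP_\psi$-expectation is $o(1)$, by \eqref{eq:energy}. Since $\cH\ge0$, we get $\cH(R)\to0$ in probability.

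Next let $\lambda$ be a fixed affine function. The function $\sum_i\lambda(\bar a_i)(x_i-p_i)$ vanishes on $\X$. Expanding the square and using \eqref{eq:unbiased} for pairs of distinct indices, we find that
\[
\sum_i\lambda(\bar a_i)\big((\hat R_i)_{11}-(\hat R_i)_{00}\big)
\]
has second moment $O(N)$. By \eqref{eq:linear}, condition \eqref{eq:balance} holds in probability.

By Lemma~\ref{lem:stable}, with probability $1-o(1)$ there is $\theta^*$ such that $u$ is within $o(1)$ of $e^{\ii\theta^*(\cdot)}$ in $L^1$. Put $Y(\theta)=\sum_i\tr(O_{\theta(a_i)}\hat R_i)$. By \eqref{eq:linear}, uniformly in $\theta$,
\[
\frac{Y(\theta)}N=\frac1M\sum_z\frac{\tr R(z)}{\omega(z)}\Big(1-\Rea\big(e^{-\ii\theta(z)}u(z)\big)\Big)+o(1)\le C|\theta-\theta^*|_*^2+o(1).
\]
So $Y(\theta)\le\delta N/2$ on a set of $\theta$ of measure at least $c\delta^\alpha/M$. By Fubini's theorem,
\begin{equation}\label{eq:volume}
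\int\PP_\psi\big(Y(\theta)\le\delta N/2\big)\,d\theta\ge c\delta^\alpha/M .
\end{equation}

For fixed $\theta$, write $\psi=\phi+\phi'$ with $\phi=U_\theta^*\Pi_{\lfloor\delta N\rfloor}U_\theta\psi$. As $\psi$ vanishes outside $\X$, the vector $U_\theta\psi$ is $\psi$ times a constant of modulus one. Hence $\|\phi\|^2=Z_{\lfloor\delta N\rfloor}$. The vector $\phi'$ lies in the subspace where $U_\theta^*\cN U_\theta\ge\delta N$. So \eqref{eq:laplace}, with $s=-c\delta$, gives $\PP_{\phi'}(Y(\theta)\le\delta N/2)\le e^{-c\delta^2N}$. Since $\PP_\psi\le2\PP_\phi+2\PP_{\phi'}$, the left side of \eqref{eq:volume} is at most $2Z_{\lfloor\delta N\rfloor}+2e^{-c\delta^2N}$. The exponential term is $o(1/M)$, and Proposition~\ref{prop:high} follows. \qed

\section{Proofs of the theorems}\label{app:theorems}

\subsection{Upper bounds in Theorem~\ref{thm:main}}

We work on the good event. By \eqref{eq:dirichlet} and Lemma~\ref{lem:design}(a), $\cD(f)\ge c\,\cE(\psi)/(ND)$. If $\pi(f)=0$, then $Z_0=0$, and Proposition~\ref{prop:key} with $K=1$ gives $\cD(f)\ge c/N$. So the gap is at least $c/N$, and the chain is irreducible.

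Now let $f$ have a support of $\pi$-measure $e^{-s}$. Note that $s\le N\log(1/\gamma)$. We use hypercontractivity for product measures whose atoms at each coordinate are at least $\gamma$: a function $F$ of level at most $K$ satisfies $\|F\|_4\le C^K\|F\|_2$ \citep[Chapter 10]{odonnell2014}. By H\"older's inequality,
\[
Z_K=\langle\psi,\Pi_K\psi\rangle\le\mu(\operatorname{supp}\psi)^{1/4}C^K\sqrt{Z_K},\qquad\text{so}\qquad Z_K\le C^{2K}e^{-s/2}.
\]
Suppose that $s\ge C_0\log N$ with $C_0=4(\alpha+4)$. Take $K$ odd and close to $cs$, with $c$ so small that $K\le\delta N$ and $Z_K\le e^{-s/4}$. Then $Z_{K-1}\le N^{-\alpha-4}\le c_2\kappa_K$. By Proposition~\ref{prop:key} and homogeneity,
\begin{equation}\label{eq:profile}
\cD(f)\ge\frac{cs}N\,\pi(f^2)\qquad\text{whenever}\quad\pi(\operatorname{supp}f)=e^{-s}\le N^{-C_0}.
\end{equation}

We conclude as in \citet{goel2006}. Let $h_t=P^t(x,\cdot)/\pi$ and $V_t=\Var_\pi h_t$, so that $V_0\le\gamma^{-N}$. As $P$ has nonnegative spectrum, $V_{t+1}\le V_t-\cD(h_t)$. The function $f=(h_t-V_t/4)_+$ satisfies
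\[
\pi(\operatorname{supp}f)\le4/V_t,\qquad\pi(f^2)\ge V_t/2,\qquad\cD(f)\le\cD(h_t).
\]
While $V_t\ge4N^{C_0}$, \eqref{eq:profile} therefore gives $\log(V_{t+1}/4)\le(1-c/N)\log(V_t/4)$. So $V_t\le4N^{C_0}$ after $CN\log N$ iterations. From then on the gap gives $V_{t+1}\le(1-c/N)V_t$. Since the total variation distance is at most $\sqrt{V_t}/2$, statement 2 follows.

\subsection{Lower bounds in Theorem~\ref{thm:main}}

The function $f=1$ has zero energy. Proposition~\ref{prop:key} with $K=1$ then shows that $\mu(\X)=Z_0>c_2\kappa_1$. Hence every state has $\pi$-mass at most $e^{-cN}$. It follows that $\Sigma=\sum_i\Var_\pi(x_i)\ge cN$. Otherwise half of the mass of $\pi$ would lie in a Hamming ball containing too few states. One iteration changes at most four coordinates, so $\sum_i\cD(x_i)\le2$. Thus the gap is at most $2/\Sigma\le C/N$, which completes statement 1.

For $x\in\X$ put $F_x(x')=\sum_i(x_i-\pi(x_i))(x_i'-\pi(x_i))$, where $\pi(x_i)$ is the mean of coordinate $i$. This function has mean zero and is $1$-Lipschitz for the Hamming distance. By the gap bound, $\Var_\pi F_x\le CN$. Jensen's inequality for the spectral measures of the centered coordinates gives
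\[
\sum_x\pi(x)\,P^tF_x(x)\ge\Sigma\,(1-2/\Sigma)^t\ge cNe^{-Ct/N}.
\]

Run two copies of the chain with the same moves and the same acceptance variables. Their distance changes only when the move meets a disagreement. By (G4) and Lemma~\ref{lem:design}(a), a given index is met with probability at most $C/N$. So $P^sF_x$ is $e^{Cs/N}$-Lipschitz. Summing the variances of the martingale increments shows that $F_x$ has variance at most $16\sum_{s<t}e^{2Cs/N}\le CNe^{2Ct/N}$ under $P^t(x,\cdot)$.

For $t\le cN\log N$ with $c$ small, some $x$ therefore has $P^tF_x(x)\ge N^{0.9}$, while both variances are at most $N^{1.1}$. Chebyshev's inequality gives statement 3. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}

For the first statement, add $\lambda(\bar a_i)$ to the log-odds, with $\lambda$ affine. The log-likelihood of $x^{\mathrm{obs}}$ is concave in the coefficients of $\lambda$. Its gradient at zero is $O(\sqrt N)$ in probability. On the unit ball its Hessian is at most $-cN$ times the identity, by Lemma~\ref{lem:design}(d). So it has a critical point at distance $O(N^{-1/2})$ from zero, in probability. The corresponding probabilities define the same $\pi$ and the same chain, and they satisfy Assumption~\ref{ass:fit} with probability tending to one. Theorem~\ref{thm:main} applies.

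For the second statement, $\E|\G|\le N^4/(\gamma M)=o(N)$. With probability tending to one, only $o(N)$ indices belong to a move, so at most $2^{o(N)}$ states are reachable from any start. The pair $(I,b)$ has at most $(N+1)\prod_r(NM_r+1)=e^{o(N)}$ possible values. Hence $\mu(\X)\ge e^{-o(N)}$ with probability tending to one. Each state then has $\pi$-mass at most $(1-2\gamma)^Ne^{o(N)}$, and the reachable states have total mass at most $e^{-cN}$. \qed

\end{document}
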